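# The Price of Choosing Lyapunov Matrices Online in Linear Time-Varying Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi design switched observer-controller networks by choosing, one update at a time, a monotone sequence of block-diagonal Lyapunov matrices. We ask what it costs to make these choices without knowing the future of the plant. Suppose that a monotone solution with eigenvalues in a known interval $[1,\rho]$ exists in hindsight. We give deterministic online rules that never lose feasibility and keep the eigenvalues in $[1,\Lambda]$, with $\Lambda$ polynomial in $\rho$. For $N$ subsystems of order at most a fixed $d\ge2$, the best worst-case $\Lambda$ is $\rho^{\Theta(N\log N)}$ for the observer. For the controller it is $\rho^{\Theta(N^2)}$ when $\rho\ge N^{1+\eta}$, for any fixed $\eta>0$. The two designs, which are dual offline, therefore have different prices online. If the number of links used in hindsight must also be matched, then in general no finite $\Lambda$ suffices. The lower bounds concern the Lyapunov matrices, not the trajectories of arbitrary controllers.

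## I. Introduction

A networked control system (NCS) is a collection of coupled plants whose controllers exchange information over a control network. When the plant varies with time, the gains and the links have to be redesigned during operation. Stability is then usually certified by multiple Lyapunov functions [3].

In [1], which extends the time-invariant design of [2], each redesign solves matrix inequalities formed from the present plant data. The only connection between updates is monotonicity. The controller matrices must increase under a fixed ceiling, and the observer matrices must decrease above a fixed floor. Stability follows if every update is feasible. However, no choice can be undone, so an early choice may make a later update infeasible even though a feasible sequence exists.

Related work falls into two groups. The first studies online control. There, stability is obtained by changing semidefinite program solutions slowly [4], by a covariance constraint combined with full actuation or prediction [5], or by tracking models that change little or rarely [6].

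The second studies convex body chasing [7]–[10], in which a point must follow a sequence of convex sets with little movement. In a normed space the competitive ratio is at most the dimension [10], and this order is optimal for every norm [11]. Applied in the spectral norm to subsystems of bounded order, [10] gives $\Lambda\le\exp(O(N^2\rho))$, which is exponential in $\rho$.

These results leave open the following question: *If the monotone conditions can be met in hindsight, how much more room does a designer need in order to meet them online?*

In this paper we answer it for subsystems of order at most a fixed $d\ge2$. Let $\Lambda_c$ and $\Lambda_o$ be the optimal worst-case ranges for the controller and the observer. For fixed $\eta\in(0,1)$ we prove

$$
\log\Lambda_o=\Theta(N\log N\,\log\rho)\quad(\rho>1),\qquad
\log\Lambda_c=\begin{cases}\Theta\big((\rho-1)N\log N\big),&1<\rho\le N^{1-\eta},\\ \Theta(N^2\log\rho),&\rho\ge N^{1+\eta}.\end{cases}\tag{1}
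$$

The online rules retain the decay rate and the gain bounds of the hindsight design. The lower bounds come from actual networks of second-order subsystems. We also show that a budget on the number of links can be respected up to a factor $O(N)$, but not exactly.

Several ideas are borrowed. Averaging the gradient of a support function is the Steiner point method of [8]–[10]. Our weights are modeled on the gamma integrals of the positive definite cone [12], and Lemma 2 is a moment inequality of Borell's type [14]. The elimination argument in Theorem 3 is familiar from online load balancing [15]. Theorem 4(ii) is similar in spirit to the impossibility results of [16].

## II. Notation and Problem Definition

*1) Notation.* Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Subsystem $i$ has order $n_i\le d$. Put

$$n=\sum_i n_i,\qquad D=\sum_i\frac{n_i(n_i+1)}2,\qquad p=d+\lceil\log_2N\rceil,\qquad \chi=8(D+2pn).$$

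For fixed $d$ we have $n,D=\Theta(N)$ and $\chi=\Theta(N\log N)$.

The symmetric block-diagonal matrices with block sizes $n_i$ form a $D$-dimensional space $\mathbb S$, with inner product $\langle X,Q\rangle=\operatorname{tr}XQ$. Its positive definite cone is $\mathcal P$, and $[I,\rho I]=\{X\in\mathbb S:I\preceq X\preceq\rho I\}$. Gradients and integrals are taken in $\mathbb S$. Matrix norms are spectral norms.

*2) Problem Definition.* The plant is

$$\dot x=(A(t)+H(t))x+B(t)u,\qquad y=C(t)x,$$

where $A,B,C$ are block diagonal and the coupling $H$ has zero diagonal blocks.

**Assumption 1.** The matrices $A,B,C,H$ are bounded and continuously differentiable. Their derivatives have norm at most a known $\ell>0$.

Under the observer-based controller of [1], the state and the estimation error satisfy

$$
\begin{aligned}
\dot x&=[A+H+B(K_k+L_k)]x+B(K_k+L_k)e,\\
\dot e&=[A+H+(M_k+O_k)C]e
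\end{aligned}\tag{2}
$$

on $[t_k,t_{k+1})$. Here $K_k,M_k$ are local gains and $L_k,O_k$ are coupling gains.

Fix a margin $\gamma>0$, rates $\boldsymbol\beta=\operatorname{diag}(\beta_iI_{n_i})\succ0$, and gain bounds $\kappa_i,\iota_{ij}\ge0$. We call $Z\in\mathcal P$ *admissible at time $t$* if there are a block-diagonal $W$ and a $Y$ with zero diagonal blocks such that

$$
\begin{gathered}
F+F^T+\gamma I\preceq0,\qquad F=(A(t)+H(t)+\boldsymbol\beta)Z+B(t)(W+Y),\\
\|W_i\|\le\kappa_i\lambda_{\min}(Z_i),\qquad \|Y_{ij}\|\le\iota_{ij}\lambda_{\min}(Z_j).
\end{gathered}\tag{3}
$$

The gains $K=WZ^{-1}$ and $L=YZ^{-1}$ then obey the bounds. A *link* is a nonzero block of $Y$, and $\iota_{ij}=0$ forbids that link. The admissible matrices in $[I,\rho I]$ form a compact convex set. If $Z$ is admissible, so is $sZ$ for every $s\ge1$, with the same gains.

An observer matrix $\hat P$ is admissible if it satisfies (3) for the data $(A^T,H^T,C^T)$ and the observer gain bounds. In that case $(M+O)^T=(W+Y)\hat P^{-1}$.

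Theorem 3 of [1] asks for admissible matrices at every $t_k$, with $Z_k$ nondecreasing and bounded above, and $\hat P_k$ nonincreasing and bounded away from zero. Thus the two problems differ only in the direction of monotonicity. Below, *monotone* means nondecreasing for the controller and nonincreasing for the observer.

Let $\rho>1$. A plant is *$\rho$-certifiable* if there is a monotone function $X^\star(t)\in[I,\rho I]$ that is admissible at every $t\ge0$. It is *$\rho$-certifiable with $m$ links* if at most $m$ links are needed at each time.

A *specification* consists of the dimensions, $\ell$, $\gamma$, the rates and the gain bounds. An *online rule* knows the specification and $\rho$. At time $t_k$, starting from $t_0=0$, it deterministically chooses a matrix, gains and a finite $t_{k+1}>t_k$ from the plant data on $[0,t_k]$. We require $t_k\to\infty$. The rule has *range* $\Lambda$ if, on every $\rho$-certifiable plant, its matrices are admissible at their update times, are monotone, and lie in $[I,\Lambda I]$.

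We define $\Lambda_c(N,d,\rho)$ as the infimum of those $\Lambda$ for which every specification admits a controller rule of range $\Lambda$. We define $\Lambda_o(N,d,\rho)$ likewise for the observer.

## III. Online Piecewise Quadratic Stabilization

We first consider arbitrary compact convex sets $\mathcal C_0,\mathcal C_1,\ldots\subset[I,\rho I]$, revealed one at a time. We seek a monotone sequence $s_kX_k$ with $X_k\in\mathcal C_k$ and $s_k\ge1$.

For a nonempty compact convex set $\mathcal F\subset\mathcal P$, define

$$
h_{\mathcal F}(Q)=\min_{X\in\mathcal F}\langle X,Q\rangle,\qquad
\Psi(\mathcal F)=\frac{\int_{\mathcal P}\nabla h_{\mathcal F}(Q)\,e^{-h_{\mathcal F}(Q)}\,dQ}{\int_{\mathcal P}e^{-\operatorname{tr}Q}\,dQ}.
$$

The gradient exists almost everywhere and equals the minimizer. By convexity, $\Psi(\mathcal F)$ is a positive multiple of a point of $\mathcal F$. Scaling $Q$ gives $\Psi(\{sI\})=s^{1-D}I$.

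**Lemma 1.** *If $h_{\mathcal F}\le h_{\mathcal G}$ on $\mathcal P$, then $\Psi(\mathcal F)\succeq\Psi(\mathcal G)$.*

*Proof.* Let $V\in\mathbb S$ be positive semidefinite, and let $h$ be either function. For $s>0$ we have $\mathcal P+sV\subset\mathcal P$, so

$$
\int_{\mathcal P}\frac{e^{-h(Q)}-e^{-h(Q+sV)}}s\,dQ=\frac1s\int_{\mathcal P\setminus(\mathcal P+sV)}e^{-h(Q)}\,dQ .
$$

The right side does not increase when $h$ increases. Since $h$ is Lipschitz and order preserving, the left integrand lies between $0$ and a constant multiple of the integrable function $e^{-h}$. As $s\downarrow0$, the left side therefore tends to $\int\langle\nabla h,V\rangle e^{-h}\,dQ$. Hence $\langle\Psi(\mathcal F)-\Psi(\mathcal G),V\rangle\ge0$ for every such $V$. ∎

**Theorem 1.** *Suppose there is a nondecreasing sequence $X_k^\star\in\mathcal C_k$. Set $\mathcal F_{-1}=\{I\}$ and*

$$
\mathcal F_k=\{X\in\mathcal C_k: X\succeq X'\text{ for some }X'\in\mathcal F_{k-1}\},\qquad
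Z_k=\rho\,\frac{\Psi(\mathcal F_k)}{\det\Psi(\mathcal F_k)}.\tag{4}
$$

*Then $Z_k=s_kX_k$ with $X_k\in\mathcal C_k$ and $s_k\ge1$, and*

$$\rho I\preceq Z_0\preceq Z_1\preceq\cdots\preceq\rho^{(n-1)(D-1)+1}I .$$

*Proof.* Each $\mathcal F_k$ is compact and convex, and contains $X_k^\star$. On $\mathcal P$ we have $\operatorname{tr}\le h_{\mathcal F_{k-1}}\le h_{\mathcal F_k}\le\rho\operatorname{tr}$. Lemma 1 gives

$$I\succeq\Psi(\mathcal F_{k-1})\succeq\Psi(\mathcal F_k)\succeq\rho^{1-D}I.\tag{5}$$

The map $U\mapsto U/\det U$ reverses order on $\mathcal P$. Indeed, if $U\succeq V\succ0$, all eigenvalues of $V^{-1}U$ are at least one. The largest is then at most their product, so $U\preceq(\det U/\det V)V$.

Applying this map to (5) gives the stated inequalities. Finally, $Z_k$ is a positive multiple of some $X_k\in\mathcal F_k$, and $Z_k\succeq\rho I\succeq X_k$ forces $s_k\ge1$. ∎

For the observer the minimum is replaced by a maximum. The resulting weight is log-concave, and this permits a smaller exponent. We use Prékopa's theorem [13], which states that marginals of log-concave functions are log-concave.

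**Lemma 2.** *Let $g\ge\operatorname{tr}$ be a finite convex function on $\mathcal P$. Let $\mathbb E$ denote expectation for the density proportional to $(\det Q)^{2p}e^{-g(Q)}$. For a unit vector $v\in\mathbb R^{n_i}$, the function $f(Q)=v^TQ_i^{-1}v$ satisfies $\mathbb Ef^p\le(2\,\mathbb Ef)^p$.*

*Proof.* The function $\sigma=1/f=\min\{w^TQ_iw:w^Tv=1\}$ is concave. Regard $v$ as a vector of $\mathbb R^n$. Then $f\det Q$ is the determinant of the compression of $Q$ to $v^\perp$, so it is log-concave. By Prékopa's theorem,

$$\phi_q(s)=\frac1{q!}\int_{\mathcal P}(\sigma-s)_+^q\,(f\det Q)^{2p}e^{-g}\,dQ$$

is log-concave in $s\in\mathbb R$ for every integer $q\ge1$.

For $q\ge3$ we have $\phi_q'=-\phi_{q-1}$ and $\phi_q''=\phi_{q-2}$. With $j_q=\phi_q(0)$, log-concavity gives $j_qj_{q-2}\le j_{q-1}^2$. Thus $j_{q-1}/j_q$ is nondecreasing for $q\ge2$, and

$$
\mathbb Ef^p=\frac{p!}{(2p)!}\frac{j_p}{j_{2p}}\le p^{-p}\Big(\frac{j_{2p-1}}{j_{2p}}\Big)^p=p^{-p}(2p\,\mathbb Ef)^p.\qquad∎
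$$

**Theorem 2.** *Suppose there is a nonincreasing sequence $X_k^\star\in\mathcal C_k$. Set $\mathcal G_{-1}=\{\rho I\}$ and*

$$\mathcal G_k=\{X\in\mathcal C_k:X\preceq X'\text{ for some }X'\in\mathcal G_{k-1}\}.$$

*For $k\ge-1$, let $g_k(Q)=\max_{X\in\mathcal G_k}\langle X,Q\rangle$, and let $X_k$ be the mean of $\nabla g_k$ for the density proportional to $(\det Q)^{2p}e^{-g_k(Q)}$ on $\mathcal P$. For $k\ge0$, let $r_k$ be the least number $r\ge1$ with $X_k\preceq rX_{k-1}$. Then*

$$X_k\in\mathcal C_k,\qquad r_0r_1\cdots r_k\le\rho^{\chi}.\tag{6}$$

*Consequently $s_k=\rho^\chi/(r_0\cdots r_k)\ge1$, and $\hat P_k=s_kX_k$ is nonincreasing and lies in $[I,\rho^{\chi+1}I]$.*

*Proof.* As before, $\mathcal G_k$ is nonempty, compact and convex, and $X_k\in\mathcal G_k$.

Interpolate the functions $g_k$ linearly to obtain $g_\tau$ for real $\tau\ge-1$. Each $g_\tau$ is convex and Lipschitz. On $\mathcal P$ we have $\operatorname{tr}\le g_\tau\le g_{-1}=\rho\operatorname{tr}$, and $\delta=-\partial_\tau g_\tau\ge0$ for noninteger $\tau$. Put $d\nu_\tau=(\det Q)^{2p}e^{-g_\tau}dQ$ and

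$$
z(\tau)=\int d\nu_\tau,\qquad G(\tau)=\int Q^{-1}d\nu_\tau,\qquad R(\tau)=\bigoplus_i\int(Q_i^{-1})^{\otimes p}\,d\nu_\tau .
$$

Each tensor power is restricted to the symmetric tensors. Hence $R$ is positive definite of size

$$n_R=\sum_i\binom{n_i+p-1}{p}\le N2^{d+p}\le4^p .$$

All integrands and their $\tau$-derivatives are bounded by a polynomial times $e^{-\operatorname{tr}Q}$, so we may differentiate under the integral. The density vanishes on $\partial\mathcal P$, and integration by parts gives $\int\nabla g_\tau\,d\nu_\tau=2pG(\tau)$. Therefore

$$X_k=2p\,G(k)/z(k).\tag{7}$$

Let $\mathbb E$ refer to $\nu_\tau/z(\tau)$, and put

$$a=\frac d{d\tau}\log z=\mathbb E\delta\ge0,\qquad b=\frac d{d\tau}\log\det R=\operatorname{tr}(R^{-1}\dot R).$$

Since $\dot R\succeq0$, we have $\dot R\preceq bR$. Evaluating this inequality at $v^{\otimes p}$ gives $\mathbb E[\delta f^p]\le b\,\mathbb Ef^p$, with $f$ as in Lemma 2. By Hölder's inequality and Lemma 2,

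$$
\frac d{d\tau}\log v^TG_iv=\frac{\mathbb E[\delta f]}{\mathbb Ef}\le\frac{a^{1-1/p}\,(\mathbb E[\delta f^p])^{1/p}}{\mathbb Ef}\le2a^{1-1/p}b^{1/p}.
$$

This holds for every block $i$ and unit vector $v$. Since $z$ is nondecreasing, (7) yields

$$\log r_k\le2\int_{k-1}^ka^{1-1/p}b^{1/p}\,d\tau .$$

Let $\Delta=D+2pn$. Replacing $g_\tau$ by $\operatorname{tr}$ and scaling $Q$ shows that $z(\tau)\le\rho^\Delta z(-1)$ and $R(\tau)\preceq\rho^{\Delta-p}R(-1)$. Thus

$$\int_{-1}^ka\,d\tau\le\Delta\log\rho,\qquad\int_{-1}^kb\,d\tau\le n_R\Delta\log\rho .$$

A second application of Hölder's inequality gives

$$\sum_{j=0}^k\log r_j\le2n_R^{1/p}\Delta\log\rho\le8\Delta\log\rho,$$

which proves (6). The last assertion follows from the definition of $r_k$. ∎

**Corollary 1.** *The optimal ranges satisfy*

$$
\Lambda_o\le\rho^{\chi+1},\qquad \Lambda_c\le\min\big\{\rho^{(n-1)(D-1)+1},\ \rho\,e^{2\chi(\rho-1)}\big\},\tag{8}
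$$

*with $n,D,\chi$ evaluated at $n_i=d$. The rules may use the constant update period $T=\gamma/(2\rho\ell(2+\bar g))$, where $\bar g$ is the sum of all gain bounds. If the plant is $\rho$-certifiable for both designs, then (2) is uniformly exponentially stable. The transition matrix of each of its two diagonal parts has norm at most $\Lambda^{1/2}e^{-\beta(t-s)}$, where $\beta=\min_i\beta_i$ and $\Lambda$ is the corresponding bound in (8).*

*Proof.* Let $\mathcal C_k$ consist of the matrices in $[I,\rho I]$ that are admissible at $t_k$. Theorems 1 and 2 give the two polynomial bounds.

For the remaining bound, apply Theorem 2 to the reflected sets $2I-\mathcal C_k/\rho\subset[I,\rho'I]$, where $\rho'=2-1/\rho$. Call its outputs $X_k'$ and $r_k$, and put $X_k=\rho(2I-X_k')$. For $k\ge0$ we have $X_k\in\mathcal C_k$ and

$$X_{k-1}-X_k\preceq\rho(1-1/r_k)X_k'\preceq2\rho(\log r_k)X_k .$$

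Hence $Z_k=(r_0\cdots r_k)^{2\rho}X_k$ is nondecreasing. It is bounded as in (8), because $\log\rho'\le(\rho-1)/\rho$.

In each case, take the gains from a solution of (3) at $X_k$. Over one period the matrix $F$ changes by at most $\ell T(2+\bar g)\rho=\gamma/2$, so $F+F^T\preceq0$ throughout the period. Along the two unforced parts of (2), the functions $x^TZ_k^{-1}x$ and $e^T\hat P_ke$ therefore decay at rate at least $2\beta$. By monotonicity they do not increase at updates. This gives the transition bounds. The coupling term in (2) is bounded, so the cascade is uniformly exponentially stable. ∎

## IV. Limits of Online Design

A lower bound must use admissible sets of actual plants, rather than arbitrary convex sets. In this section every subsystem has order two, one input and one output. We take $\beta_i=\beta$, $\kappa_i=1$ and $\iota_{ij}=4\rho$. The numbers $\beta,\ell>0$ are arbitrary, and $\gamma$ will tend to zero. For the observer, the plants below are transposed.

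Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and write $\xi_j,\zeta_j$ for the diagonal entries of the block $Z_j$. We use two kinds of *tests* on $Z$.

- An *equality test* is an equation $a^TZ_jq=c\,\xi_i$, with $i\ne j$, $a,q\in\mathbb R^2$ and $q\neq0$. After rescaling, $\|q\|=1$, $\|a\|\le1$ and $|c|\le1$.
- An *either-or test* is a condition "$\xi_j\le c\,\xi_i$ or $\xi_{j'}\le c'\xi_{i'}$", with four distinct indices and $c,c'\in[1/\rho,\rho]$.

**Lemma 3.** *Let each vertex of a finite rooted tree carry a nonempty finite set of tests. Suppose that every root-to-leaf path has a monotone sequence of diagonal matrices in $[I,\rho I]$, one for each vertex, that pass the tests of their vertices. Assume one of the following.*

*(a) Only equality tests occur, and for every $\gamma\in(0,1)$ some online rule has range $\Lambda$.*

*(b) All these diagonal matrices satisfy $\xi_j\le\zeta_j$ for all $j$. For every $\gamma\in(0,1)$, some online rule achieves range $\Lambda$ with at most one link per update on all plants that are $\rho$-certifiable with one link.*

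*Then the vertices can be labeled by matrices in $[I,\Lambda I]$ so that each label passes the tests of its vertex and the labels are monotone along every path.*

*Proof.* Fix $A=-(\beta+\gamma/2)I$ and $C=B^T$. The first inequality in (3) becomes

$$\gamma(I-Z)+U+U^T\preceq0,\qquad U=HZ+B(W+Y).\tag{9}$$

We first associate plant data with each test. All $B_i$ are unit vectors, and unspecified blocks of $H,W,Y$ are zero.

For an equality test, take

$$H_{ij}=e_1a^T,\qquad H_{ji}=-c\,qe_1^T,\qquad B_i=e_2,\qquad B_j\perp q.$$

Suppose a diagonal $Z\in[I,\rho I]$ passes the test. Then $v=Z_ja-c\xi_iq$ is orthogonal to $q$, and $\|v\|\le2\rho$. The $(i,j)$ block of $HZ+ZH^T$ is $e_1v^T$. The single link $Y_{ji}=-(B_j^Tv)e_1^T$ cancels it, so $U+U^T=0$ and $Z$ is admissible.

Conversely, let $Z\preceq\Lambda I$ be admissible. Evaluate (9) at the vectors whose only nonzero blocks are $w_i=e_1$ and $w_j=\pm q$. Since $B^Tw=0$, we obtain

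$$|a^TZ_jq-c\,\xi_i|\le\gamma\Lambda.\tag{10}$$

For an either-or test, take every $B_l=e_1$ and $H_{ij}=(2/\sqrt c)e_1e_1^T$, and define $H_{i'j'}$ likewise. Suppose a diagonal $Z\in[I,\rho I]$ with all $\xi_l\le\zeta_l$ passes the test. Take $W_l=-\xi_le_1^T$ for all $l$. On the first coordinates of subsystems $i$ and $j$, the matrix $U+U^T$ is then

$$\begin{bmatrix}-2\xi_i&2\xi_j/\sqrt c\\ 2\xi_j/\sqrt c&-2\xi_j\end{bmatrix}.$$

This is negative semidefinite exactly when $\xi_j\le c\xi_i$. Otherwise the link $Y_{ij}=-(2\xi_j/\sqrt c)e_1^T$, which obeys its gain bound, removes the off-diagonal entries. The other pair behaves in the same way. Thus $U+U^T\preceq0$ can be achieved with at most one link.

Conversely, suppose $Z$ is admissible with at most one link. One of the pairs, say $i,j$, has no link in either direction. The corresponding $2\times2$ principal submatrix of (9) has off-diagonal entry $2\xi_j/\sqrt c$. Its diagonal entries lie in $[-(2+\gamma)\xi_i,0]$ and $[-(2+\gamma)\xi_j,0]$. Its determinant is nonnegative, so

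$$\xi_j\le(1+\gamma/2)^2c\,\xi_i.\tag{11}$$

To *present* a test, start from $H=0$ and rotate the $B_i$ into position. Raise $H$ along a straight segment to its test value, and hold it until the rule makes an update. Record the rule's matrix, and return $H$ to zero along the same segment. These motions can be made smooth and slow enough for Assumption 1.

For each root-to-leaf path, visit its vertices in order, and at each vertex cycle $\lceil1/\gamma\rceil$ times through its tests. Afterwards keep $H=0$ and rotate the $B_i$ forever. This makes every subsystem completely controllable and observable, as assumed in [1].

The resulting plant is $\rho$-certifiable with one link. Indeed, the given diagonal matrices serve as $X^\star(t)$, with $W$ and $Y$ scaled together with $H$. The rule's matrices are therefore admissible, monotone and in $[I,\Lambda I]$.

Their trace changes by at most $n\Lambda$ in total. At each vertex there is thus a cycle whose recorded matrices differ by at most $n\Lambda\gamma$ in norm. Label the vertex with the first recorded matrix of the first such cycle. By causality, the label does not depend on how the path continues.

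The labels are monotone. By (10) and (11), they pass their tests up to an error that tends to zero with $\gamma$. Since the tree is finite, all labels converge along a subsequence $\gamma\to0$. The limits have the required properties. ∎

**Theorem 3.** *For $N\ge2$, $d\ge2$ and $\rho>1$,*

$$
\Lambda_c\ge\rho\prod_{m=2}^N\Big(1+\frac{\rho-1}m\Big)^{N-m+1},\qquad
\log\Lambda_o\ge\log\rho\,\sum_{m=2}^N\frac{N-m+1}m.\tag{12}
$$

*Proof.* Fix $\theta>0$ and put $q_j=(\sqrt j,\,1)^T/\sqrt{j+1}$. For disjoint sets $S,J\subset\mathcal N$ with $J\neq\emptyset$, consider the equations

$$
\begin{aligned}
&e_1^TZ_je_2=0\quad(j\in\mathcal N),\qquad q_j^TZ_jq_j=\xi_{j+1}\quad(j<N),\\
&\zeta_j=\theta\xi_1\quad(j\in S),\qquad\zeta_j=\xi_1\quad(j\notin S\cup J),\\
&q_N^TZ_Nq_N=\Big(1+\frac{(|S|+1)(\theta-1)}{N+1}\Big)\xi_1 .
\end{aligned}\tag{13}
$$

These are equality tests once an equation $\zeta_1=c\xi_1$ is written as $(c,-1)Z_1(1,1)^T=0$. The two forms are equivalent because $Z_1$ is diagonal.

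The first line gives $(j+1)\xi_{j+1}=j\xi_j+\zeta_j$, and hence $(N+1)q_N^TZ_Nq_N=\xi_1+\sum_j\zeta_j$. Thus (13) implies

$$\frac1{|J|}\sum_{j\in J}\zeta_j=\Big(1+\frac{\theta-1}{|J|}\Big)\xi_1.\tag{14}$$

Let $X^S$ be the solution of the first line with $\xi_1=1$, $\zeta_j=\theta$ for $j\in S$, and $\zeta_j=1$ otherwise. Its diagonal entries lie between $1$ and $\theta$, and move toward $\theta$ as $S$ grows. For every $j\in J$, the matrix $X^{S\cup\{j\}}$ satisfies (13).

Build a tree whose vertices carry the tests (13), with root $(S,J)=(\emptyset,\mathcal N)$.

- If $|J|\ge2$, the children are $(S,J\setminus\{j\})$ for $j\in J$.
- If $|J|=1$ and $S'=S\cup J\ne\mathcal N$, the only child is $(S',\mathcal N\setminus S')$.
- All other vertices are leaves.

On a given path, assign to $(S,J)$ the matrix $X^{S\cup\{j\}}$, where $j$ is the last index remaining in $J$ for that $S$. These matrices pass their tests. They are nondecreasing if $\theta>1$ and nonincreasing if $\theta<1$.

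For the controller, take $\theta=\rho$ and any $\Lambda>\Lambda_c$, and label the tree by Lemma 3. At a vertex with $|J|=m\ge2$, move to the child that removes an index $j\in J$ with the largest $\zeta_j$. Denote the child's entries by primes. By (13), monotonicity and (14),

$$\xi_1'=\zeta_j'\ge\zeta_j\ge\Big(1+\frac{\rho-1}m\Big)\xi_1 .$$

On the other edges $\xi_1$ does not decrease. Each value $m$ occurs $N-m+1$ times along the path. At the root $\xi_1\ge1$, and at the leaf $\rho\xi_1=\zeta_j\le\Lambda$. This proves the first bound.

For the observer, take an integer $s\ge1$ and $\theta=\rho^{-1/s}$. Attach a fresh copy of the tree below every leaf, until there are $s$ layers. In layer $l=0,\dots,s-1$, multiply the assigned matrices by $\rho\theta^l$. Along each path they are then nonincreasing and lie in $[I,\rho I]$.

Apply Lemma 3 with $\Lambda>\Lambda_o$, and this time always remove an index with the smallest $\zeta_j$. The same argument gives

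$$\frac1\Lambda\le\prod_{m=2}^N\Big(1-\frac{1-\rho^{-1/s}}m\Big)^{s(N-m+1)} .$$

Letting $s\to\infty$ proves the second bound. ∎

**Corollary 2.** *For fixed $d\ge2$ and $\eta\in(0,1)$, the estimates (1) hold with constants depending only on $d$ and $\eta$.*

*Proof.* The upper bounds follow from (8). The sum in (12) is $\Theta(N\log N)$, which settles the observer.

If $\rho\ge N^{1+\eta}$, then $1+(\rho-1)/m\ge\rho/N\ge\rho^{\eta/(1+\eta)}$ for all $m\le N$. The exponents in the product sum to $N(N-1)/2$.

If $\rho\le N^{1-\eta}$, keep only the factors with $N^{1-\eta}\le m\le N/2$, and use $\log(1+s)\ge s/2$ on $[0,1]$. This gives

$$\log\Lambda_c\ge\tfrac14(\rho-1)N\,(\eta\log N-O(1)),$$

which suffices for large $N$. For the finitely many remaining $N$, the number $\rho$ is bounded and $\Lambda_c\ge\rho$ suffices. ∎

## V. Sparse Control Network Design

So far the permitted links have been prescribed. The procedure of [1] also selects links at each update, with the aim of using few. The matrices admissible with at most $m$ links form a union of convex sets, and this changes the answer.

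**Theorem 4.** *Let $\rho>1$. The following statements hold for the controller and, separately, for the observer.*

*(i) For every specification and every $m$, some online rule achieves the range (8) with at most $m(D+1)$ links per update on all plants that are $\rho$-certifiable with $m$ links.*

*(ii) For every finite $\Lambda$ there is a specification with eight second-order subsystems for which no online rule achieves range $\Lambda$ with at most one link per update on all plants that are $\rho$-certifiable with one link.*

*Proof.* (i) Let $\mathcal C_k$ be the convex hull of the matrices in $[I,\rho I]$ that are admissible at $t_k$ with at most $m$ links. It is compact, so the rules of Section III apply. By Carathéodory's theorem, $X_k$ is a convex combination of at most $D+1$ such matrices. The same combination of their pairs $(W,Y)$ satisfies (3) and has at most $m(D+1)$ links.

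(ii) Suppose that some $\Lambda$ can be achieved for all the specifications of Section IV with $N=8$.

Choose a set $\Sigma$ of $r^2$ points $(x_a,y_a)$ in the triangle $1<x<y<\rho$. In the metric $|\log(x/x')|+|\log(y/y')|$, we can make their mutual distances at least $c_\rho/r$, with $c_\rho>0$ independent of $r$. After a small perturbation we may also assume that

$$x_a+y_b=x_c+y_c\quad\text{only if}\quad a=b=c.\tag{15}$$

To a point $(x,y)$ associate the diagonal matrix with blocks

$$Z_1=I,\quad Z_2=\operatorname{diag}(x,y),\quad Z_3=yI,\quad Z_4=\tfrac{x+y}2I,\quad Z_{l+4}=Z_l\ \ (l\le4).$$

It lies in $[I,\rho I]$ and satisfies $\xi_j\le\zeta_j$ for all $j$.

For a nonempty $\Sigma'\subset\Sigma$, impose the equality tests

$$e_1^TZ_2e_2=0,\qquad\zeta_2=\xi_3,\qquad q_1^TZ_2q_1=\xi_4,\qquad\xi_{l+4}=\xi_l\ \ (l\le4).$$

For each $l\in\{2,3,4\}$, let $v_1<\dots<v_s$ be the values of $\xi_l$ on the matrices associated with $\Sigma'$. Impose also the either-or tests

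$$
\begin{aligned}
\xi_l\le v_j\xi_1\quad&\text{or}\quad\xi_5\le\xi_{l+4}/v_{j+1}\qquad(j<s),\\
\xi_l\le v_s\xi_1\quad&\text{or}\quad\xi_{l+4}\le v_s\xi_5,\\
\xi_1\le\xi_l/v_1\quad&\text{or}\quad\xi_5\le\xi_{l+4}/v_1 .
\end{aligned}
$$

Every matrix associated with $\Sigma'$ passes these tests. Conversely, a positive definite matrix that passes them has $\xi_l/\xi_1\in\{v_1,\dots,v_s\}$ for each $l$, and $\xi_2+\xi_3=2\xi_4$. By (15), the point $(\xi_2/\xi_1,\xi_3/\xi_1)$ belongs to $\Sigma'$.

Take the tree with root $\Sigma$ in which a child is obtained by deleting one point and the leaves are singletons. On each path, the matrix associated with the last point passes all the tests. Lemma 3(b) therefore labels the tree.

Follow the path that always deletes the point determined by the current label. Its labels visit all of $\Sigma$, so they travel a distance of at least $(r^2-1)c_\rho/r$. On the other hand, $\xi_1,\xi_2,\xi_3$ are monotone and lie in $[1,\Lambda]$, so this distance is at most $4\log\Lambda$. For large $r$ this is a contradiction. ∎

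The plants used in part (ii) even have a constant Lyapunov matrix in hindsight.

## VI. Examples

For two scalar blocks, the integral defining $\Psi$ reduces to integrals along the two axes. Rule (4) becomes

$$Z_k=\rho\operatorname{diag}\Big(\min_{X\in\mathcal F_k}X_{11},\ \min_{X\in\mathcal F_k}X_{22}\Big).$$

It selects the ray through the lower left corner of the bounding box of $\mathcal F_k$. This corner can only move upward and to the right.

The unavoidable loss is large even in small networks. For three second-order subsystems and $\rho=100$, (12) gives

$$\Lambda_c\ge100\cdot50.5^2\cdot34>8.6\times10^6.$$

For $N$ such subsystems and $\rho=2$, the product telescopes to $\Lambda_c\ge(N+1)!/2^{N-1}$. A ten-subsystem network that needs range $2$ in hindsight can therefore require a range above $77{,}000$ online. These bounds apply to every deterministic implementation of the procedure in [1].

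## VII. Concluding Remarks

We have shown that the monotone conditions of [1] can be met online whenever they can be met in hindsight with a known range, at a polynomial loss in that range. For subsystems of bounded order and large $\rho$, the exponent is of order $N^2$ for the controller and $N\log N$ for the observer. Equation (14) shows where the difference comes from. One very large number among $m$ dominates their average, whereas one very small number lowers it by only a fraction $1/m$.

The results have several limitations. The rules require integration in dimension $D$, and we make no claim of computational efficiency. The lower bounds are worst cases over specifications and use small margins $\gamma$. When $\rho=N^{1+o(1)}$, our bounds on $\log\Lambda_c$ may differ by a factor of order $\log N$. The sharp dependence on $d$, the case $d=1$, and the least number of additional links that permits a finite range remain open.
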